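# The Cost of a Single Price for Cloud Renewals and New Orders: Tight Revenue Guarantees Under Network Externality

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the cloud pricing model of Xie and Lui, a user who renews a resource and a user who orders one pay the same price, although they respond to it differently. The questions are: *How much revenue can this rule cost? Which kind of discount gains most from dropping it?* Let $\kappa$ be the strength of the network externality, i.e., the factor by which a full system multiplies the arrivals of an empty one, in the sense of binomial thinning. We prove that separate dynamic prices earn at most $4\kappa$ times the revenue of the best single dynamic price. This holds for all monotone demand curves, capacities, discounting factors and initial states, and it is tight for every $\kappa\ge1$. The tight ratio is $1+\kappa$ if only renewals may be discounted. It is $(1+\sqrt\kappa)^2$ if only new orders may be discounted and the externality is concave. If arrivals grow as $(1+s)^\theta$ in the usage level $s$, with $0<\theta<1$ fixed, the worst-case gains of these two discounts are asymptotic to $S^\theta$ and $\ln\ln S/\ln(1/\theta)$, respectively, as the capacity $S$ grows. Lastly, a single-price calendar fixed in advance is within a factor $4\kappa+2$ of every adaptive scheme that posts one order price and a personal renewal price for each holder.**

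***Index Terms*— Cloud resources pricing, Markov decision process (MDP), network externality, price discrimination.**

## I. Introduction

A cloud provider sells to two populations at once: users who already hold a resource, and users who have just arrived. Xie and Lui [1] modeled this market as an MDP with a finite capacity and a positive network externality. They gave each population its own demand curve, and designed a reinforcement learning algorithm for the optimal price. Their scheme posts one price per time slot, which applies to renewals and new orders alike.

This raises a question that comes before learning: *How much revenue is lost by charging both populations the same price?* For two unrelated static markets the loss is at most a factor of two, because the seller can serve the more profitable market alone. That argument fails here. Today's orderers are tomorrow's holders, and today's holders attract tomorrow's orderers, so pricing one population out can destroy the other.

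A second price can be used in two directions. An *introductory discount* charges new orders less, and a *loyalty discount* charges renewals less. This raises a second question: *Which direction can be worth more?* Our contributions are as follows.

1) We prove that the worst-case ratio between two dynamic prices and one is exactly $4\kappa$, where $\kappa$ is the strength of the externality. Without externality it is exactly 4.
2) We prove that the worst-case ratio is exactly $1+\kappa$ for loyalty discounts. For introductory discounts under a concave externality it is exactly $(1+\sqrt\kappa)^2$.
3) For power-law externalities with exponent in $(0,1)$, we find both worst-case ratios asymptotically, including the leading constants. One is polynomial in the capacity and the other is doubly logarithmic. For the logarithmic externality used in [1], they are $(1+o(1))\ln S$ and $O(\log^*S)$.
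4) We show that a provider with neither discounts nor real-time feedback is within a factor $4\kappa+2$ of one who has feedback and personal renewal prices.

Section II reviews earlier work and Section III sets up the model. Section IV gives the tight constants, Section V treats large clouds, and Section VI treats personal prices. Section VII concludes, and the Appendix contains all proofs.

## II. Related Work

The closest results compare uniform and discriminatory prices in static markets. Malueg and Snyder [2] bounded the profit ratio by the number of segments. Bergemann *et al.* [3] proved a tight ratio of 2 for any number of segments with concave profit functions on a common support. Jin and Li [4] recently obtained sharp constants for short price lists. In our model the two segments share a capacity, and their sizes depend on past prices. The static constant 2 then fails even without externality.

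The tension between attracting customers and harvesting them is classical in the theory of switching costs [5]. Discounts for new or loyal customers, and bans on them, have been studied through equilibria of competing firms [6]–[8]. We instead seek worst-case guarantees for one provider.

Price discrimination on a given social graph was studied in [9]–[11]. Hartline *et al.* [9] obtained a $1/4$ guarantee by giving the product away to a random half of the buyers. Our coin flip between attracting and harvesting is related to that idea. Here, however, the coin must apply to all users of a slot at once, and users leave and compete for capacity. For reusable resources, tight guarantees are known for static against dynamic policies [12], [13], which is a different restriction from ours.

We borrow two further devices. The harvesting rule in Appendix F equalizes probabilities in the manner of Alaei's magician [14]. The hypergeometric inequality used there is familiar from Barber and Candès [15]. We are not aware of an earlier worst-case bound for equal renewal and order prices in this model.

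## III. System Model

We first extend the model of [1] to two prices. We then quantify the externality and define the revenue gaps. Table I lists the main symbols.

**TABLE I. Main Notations**

| Symbol | Meaning |
|---|---|
| $S$, $\delta$ | capacity, discounting factor |
| $a$, $b$ | renewal price, order price |
| $P_r$, $P_o$ | renewal and ordering probabilities |
| $N_p(s)$ | number of potential orderers in state $s$ |
| $R$, $O$ | numbers of renewals and admitted orders |
| $\lambda$, $\kappa$ | externality profile and its strength |
| $v$, $V$ | optimal revenues with one and two prices |
| $V^{\rm in}$, $V^{\rm lo}$ | optimal revenues with introductory and loyalty discounts |

### A. Pricing Schemes and Decision Spaces

The state $s\in\mathcal S=\{0,\dots,S\}$ is the number of resource holders. Prices lie in a finite set $\mathcal A\subset[0,1]$. The functions $P_r,P_o:\mathcal A\to[0,1]$ are nonincreasing and otherwise arbitrary. We write $\preceq$ for the usual stochastic order. The *thinning* $q\circ N$ keeps each of $N$ items independently with probability $q$.

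In each slot the provider posts a renewal price $a$ and an order price $b$. The numbers of renewals and of ordering requests are independent, with
$$R\sim \mathrm{Bin}(s,P_r(a)),\qquad N_o=P_o(b)\circ N_p(s).$$
Renewals have priority, so $O=\min\{N_o,S-R\}$ orders are admitted. The provider earns $aR+bO$, and the next state is $R+O$. We call $(R,O)$ the *outcome* of $(a,b)$ in state $s$. The case $a=b$ is the model of [1].

### B. Network Externality

**Assumption 1:** The distribution of $N_p(s)$ is stochastically nondecreasing in $s$.

This is the assumption of [1]. To measure how fast the arrivals grow, we compare them by thinning.

**Definition 1:** A nondecreasing function $\lambda:\mathcal S\to(0,\infty)$ is a *profile* of the model if
$$\frac{\lambda(m)}{\lambda(y)}\circ N_p(y)\preceq N_p(m)\qquad\text{for all } m\le y.$$
Its *strength* is $\kappa\triangleq\lambda(S)/\lambda(0)$. It is *concave* if its increments are nonincreasing.

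Poisson arrivals with rate proportional to $\lambda(s)$ have profile $\lambda$. So do binomial arrivals with a fixed number of trials and success probability proportional to $\lambda(s)$. Arrivals that do not depend on the state have $\kappa=1$, whatever their distribution. The experiments in [1] use Poisson arrivals with $\lambda(s)=1+\ln(1+s)$. From now on, the model is assumed to have a profile $\lambda$ of strength $\kappa$.

### C. Revenue Gaps

Revenues are expected infinite-horizon sums, discounted by $\delta\in(0,1)$. Let $V(s)$ be the optimal revenue from the initial state $s$. Let $v(s)$, $V^{\rm in}(s)$ and $V^{\rm lo}(s)$ be the optimal revenues when every slot must satisfy $a=b$, $b\le a$ and $a\le b$, respectively. Each is attained by a stationary deterministic policy [16]. The function $v$ is the optimal revenue studied in [1].

**Definition 2:** The *gap* $\Gamma(\lambda,S)$ is the supremum of $V(s)/v(s)$ over all models with capacity $S$ and profile $\lambda$, all $\delta$, and all $s$ with $v(s)>0$. The gaps $\Gamma^{\rm in}$ and $\Gamma^{\rm lo}$ are defined likewise.

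We call a bound $C$ *tight* for a class of models if, for every $C'<C$, the class contains a model whose ratio exceeds $C'$. The capacity may depend on $C'$. In all our examples a *fixed* pair of prices achieves this, from every initial state and for every $\delta$ close enough to 1.

## IV. Tight Revenue Guarantees

We first show how a single-price system can follow a two-price system. We then derive the constants.

### A. Properties of the Model

**Lemma 1:** The function $v$ is nondecreasing. Let $(R,O)$ be the outcome of $(a,b)$ in state $y$, let $m\le y$, and let $0\le\pi\le\lambda(m)/\lambda(y)$. Given $(R,O)$, let $J$ be the number of marked items in $R$ draws without replacement from $y$ items, of which $m$ are marked. Let $B\sim\mathrm{Bin}(O,\pi)$ be conditionally independent of $J$. Then
$$v(m)\ge \mathbb E[aJ+\delta v(J)],\tag{1}$$
$$v(m)\ge \mathbb E[\min\{a,b\}(J+B)+\delta v(J+B)],\tag{2}$$
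$$v(m)\ge b\,\mathbb E[O]/\kappa+\delta v(m).\tag{3}$$

Lemma 1 gives three moves to a single-price provider who owns $m$ of the $y$ holders. She can *harvest* the renewals, *invest* in new holders, or *pause*. A pause is not an action of the MDP. It expresses that one slot of her time is worth at least a $1/\kappa$ share of any slot's order revenue.

**Lemma 2:** Let $\beta\ge0$, and suppose that $\lambda(m)/\lambda(y)\ge1/\kappa+\beta m/y$ for all $m\le y$ with $y\ge1$. Let $x\in(0,1)$ satisfy $f\triangleq x/(1/\kappa+\beta x)<1$. Then, in every state,
$$v\ge(1-f)x\,V^{\rm in},\qquad v\ge\min\{(1-f)x,\ fx,\ (1-f)/\kappa\}\,V.$$

Lemma 2 says that investing with probability $f$ sustains a share $x$ of the two-price system's holders. No fluid approximation is involved, so the capacity may be small.

### B. Arbitrary and Concave Externalities

**Theorem 1:** In every state, $V\le4\kappa v$. For every $\kappa\ge1$ this bound is tight among models of strength $\kappa$, even for introductory discounts.

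Theorem 1 shows that one price always earns a quarter of the two-price revenue when there is no externality. It also shows that Assumption 1 alone implies no constant guarantee.

**Theorem 2:** If $\lambda$ is concave, then in every state
$$V^{\rm in}\le(1+\sqrt\kappa)^2v,\qquad V\le(2\kappa+2)v.$$
If in addition $\kappa\le(3+\sqrt5)/2$, then $V\le(1+\sqrt\kappa)^2v$. For every $\kappa\ge1$, the bound on $V^{\rm in}$ is tight among models with a linear profile of strength $\kappa$.

Theorem 2 shows that diminishing returns reduce the worst-case gain of introductory discounts from $4\kappa$ to $\kappa+2\sqrt\kappa+1$.

### C. Loyalty Discounts

**Theorem 3:** In every state, $V^{\rm lo}\le(1+\kappa)v$. If $S\ge2$ and $\lambda(s)/(1+s)$ is nonincreasing, then
$$\Gamma^{\rm lo}(\lambda,S)\ge(1+\kappa)(1-S^{-1/3})^3.$$
In particular, $1+\kappa$ is tight for every $\kappa\ge1$, even among linear profiles.

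Theorem 3 recovers the static constant 2 when $\kappa=1$. Its lower bound applies to each such profile separately. Thus loyalty discounts can exploit the full strength of the externality, however strongly its returns diminish.

## V. Revenue Gaps in Large Clouds

For linear profiles, introductory discounts have the larger worst case. We now show that the order is reversed for sublinear power laws and for the logarithmic profile. Here $\log^*$ denotes the iterated logarithm.

**Lemma 3:** Fix $\theta\in(0,1)$, and suppose that
$$\frac{\lambda(m)}{\lambda(y)}\ge\Big(\frac{1+m}{1+y}\Big)^\theta\qquad\text{for all } m\le y.\tag{4}$$
Under any stationary two-price policy started at $s$, the discounted revenue from renewals is at most $Kv(s)$. The constant $K$ depends only on $\theta$ and $S$, and
$$K=(1+o(1))\frac{\ln\ln S}{\ln(1/\theta)}\qquad\text{as } S\to\infty.$$
For $\lambda(s)=1+\ln(1+s)$, one can take $K=O(\log^*S)$.

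The constant $K$ is a recovery time. One high price can empty the system. After $k$ slots of low prices, the lost population is rebuilt to a fraction of about $S^{-\theta^k}$. Hence the provider can harvest about once every $\ln\ln S/\ln(1/\theta)$ slots.

**Theorem 4:** Let $S\to\infty$. For $\lambda(s)=(1+s)^\theta$ with $\theta\in(0,1)$ fixed,
$$\Gamma^{\rm in}\sim\frac{\ln\ln S}{\ln(1/\theta)},\qquad \Gamma^{\rm lo}\sim\Gamma\sim S^\theta.$$
For $\lambda(s)=1+\ln(1+s)$,
$$\Gamma^{\rm in}=O(\log^*S),\qquad\Gamma^{\rm lo}\sim\Gamma\sim\ln S.$$

Theorem 4 shows that, for these profiles, loyalty discounts attain asymptotically the whole worst-case gain of a second price. A single price that varies over time can imitate an introductory discount at a much smaller loss.

## VI. Personal Prices and Price Calendars

We now strengthen the benchmark and weaken the provider. A *personal scheme* posts one order price per slot and a separate renewal price $a_i$ for each holder $i$. All these prices may depend on the whole history. Given the prices, holders renew independently with probabilities $P_r(a_i)$. This class includes tenure-based prices, and price locks of any duration that the user may cancel. Let $V^{\rm per}$ be its optimal revenue.

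A *calendar* is a deterministic sequence of single prices, chosen before the first slot. Let $v^{\rm cal}$ be its optimal revenue. Clearly $v^{\rm cal}\le v\le V\le V^{\rm per}$.

**Theorem 5:** In every state, $V^{\rm per}\le(4\kappa+2)v^{\rm cal}$.

Together with Theorem 1, this places the worst-case ratio $V^{\rm per}/v^{\rm cal}$ between $4\kappa$ and $4\kappa+2$. Personal renewal prices and real-time feedback together add at most 2 to the worst case.

## VII. Conclusion

This article determines how much revenue can be lost by charging renewals and new orders the same dynamic price. The worst-case factor is $4\kappa$ in general, $1+\kappa$ against loyalty discounts, and $(1+\sqrt\kappa)^2$ against introductory discounts under a concave externality. For sublinear power laws, the gap of loyalty discounts is polynomial in the capacity, while that of introductory discounts is doubly logarithmic. The guarantees apply to the limit policy of any algorithm that learns the optimal single price.

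Three questions remain open. For concave profiles, unrestricted discounts and $\kappa>(3+\sqrt5)/2$, we only know that the worst case lies between $(1+\sqrt\kappa)^2$ and $2\kappa+2$. We do not know whether $\Gamma^{\rm in}$ is bounded for the logarithmic profile, or whether the additive 2 in Theorem 5 is needed. One limitation is that users react only to current prices, as in [1]. Users who leave and return in order to collect a discount are not modeled.

## Appendix

### A. Three Standard Facts

We use the following facts about finite MDPs [16].

**(F1)** Suppose that $U(y)\ge\mathbb E[c(aR+bO)+\delta U(R+O)]$ for every state $y$ and every allowed pair $(a,b)$. Then $U$ is at least $c$ times the optimal revenue over the allowed pairs.

**(F2)** Let $X'$ be the next state under the single price $p$ in state $s$. Suppose that $\mathbb E[pX'+h(X')]-h(s)\le g$ for all $s$ and $p$. Summing over slots gives $v\le g/(1-\delta)+2\|h\|_\infty$. Hence $\limsup_{\delta\to1}(1-\delta)v\le g$.

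**(F3)** Suppose that a fixed pair of prices induces a unique stationary distribution. Then $(1-\delta)$ times its revenue converges, as $\delta\to1$, to its stationary revenue per slot.

### B. Proof of Lemma 1

Under a single price $p$, the next state $X'$ is stochastically nondecreasing in the current state. The Bellman operator $w\mapsto\max_p\mathbb E[pX'+\delta w(X')]$ therefore preserves monotonicity, and $v$ is nondecreasing (cf. [1, Th. 2]). Consequently, if $Z\preceq X'$ for the price $p$ in state $m$, then
$$v(m)\ge\mathbb E[pZ+\delta v(Z)].\tag{5}$$

We realize $J$ and $B$ as follows. Mark $m$ of the $y$ holders, and let $J\sim\mathrm{Bin}(m,P_r(a))$ count the marked renewals. Mark each ordering request independently with probability $\pi$. Let $\hat B$ count all marked requests, and let $B$ count the marked ones among the first $O$. This gives the stated conditional distribution. Moreover, $\hat B$ is independent of $J$, and Definition 1 gives $\hat B\preceq P_o(b)\circ N_p(m)$.

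Inequality (1) is (5) with $p=a$ and $Z=J$.

For (2), note that $J+B\le R+O\le S$. Hence $J+B\le\min\{S,J+\hat B\}$. Since $P_r$ and $P_o$ are nonincreasing, this is stochastically at most $X'$ for $p=\min\{a,b\}$. Now apply (5).

For (3), first take $m=0$, $\pi=1/\kappa$ and $p=b$. Then $B\le\min\{S,\hat B\}\preceq X'$, so $v(0)\ge b\,\mathbb E[O]/\kappa+\delta v(0)$. The general case follows from $(1-\delta)v(m)\ge(1-\delta)v(0)$. ∎

### C. Proof of Lemma 2 and the Upper Bounds in Theorems 1 and 2

Define
$$U(y)\triangleq\min\{\mathbb E[v(M)]:\ M\text{ is a random variable in }\{0,\dots,y\},\ \mathbb E[M]\ge xy\}.$$
The choice $M=y$ shows that $U\le v$.

Fix $y$ and $(a,b)$. Let $M$ attain the minimum and be independent of the outcome $(R,O)$. Given $M$, apply Lemma 1 with $m=M$ and $\pi=1/\kappa+\beta M/y$. When $y=0$ we read $M/y$ as 1. This is allowed, because the hypothesis with $m=y=1$ gives $1/\kappa+\beta\le1$.

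Toss an independent coin, and proceed as follows.

- With probability $f$, use (2) and put $M'=J+B$.
- With probability $1-f$, put $M'=J$. Use (1) if $b\le a$. If $b>a$, use (3) together with $v(M)\ge v(J)$.

In every case $M'\le R+O$. Furthermore,
$$\mathbb E[M'\mid R,O]\ge xR+f(1/\kappa+\beta x)O=x(R+O).$$
By the definition of $U$, it follows that $\mathbb E[v(M')\mid R,O]\ge U(R+O)$. Averaging the inequalities of Lemma 1 gives
$$U(y)-\delta\,\mathbb E[U(R+O)]\ge\begin{cases}(1-f)x\,a\mathbb E[R]+x\,b\mathbb E[O],&b\le a,\\[2pt] fx\,a\mathbb E[R]+\dfrac{1-f}{\kappa}\,b\mathbb E[O],&b>a.\end{cases}$$
Lemma 2 now follows from (F1). ∎

*Theorem 1.* Take $\beta=0$ and $x=1/(2\kappa)$. Then $f=1/2$, and the minimum in Lemma 2 equals $1/(4\kappa)$.

*Theorem 2.* Concavity gives $\lambda(m)\ge(1-m/y)\lambda(0)+(m/y)\lambda(y)$, so we may take $\beta=1-1/\kappa$.

First choose $x=1/(1+\sqrt\kappa)$. Then $f=\sqrt\kappa/(1+\sqrt\kappa)\ge1/2$ and $(1-f)x=(1+\sqrt\kappa)^{-2}$. This proves the bound on $V^{\rm in}$. The same number is the minimum in Lemma 2 when $\kappa\le1+\sqrt\kappa$, i.e., when $\kappa\le(3+\sqrt5)/2$. Note that $(1+\sqrt\kappa)^2\le2\kappa+2$.

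For larger $\kappa$, choose $x=1/\kappa$. Then $f=\kappa/(2\kappa-1)>1/2$. The reciprocal of the minimum is $2\kappa+1+1/(\kappa-1)\le2\kappa+2$. ∎

### D. Tightness in Theorems 1 and 2

Let $S\ge2$, $\epsilon=S^{-1/4}$ and $\mathcal A=\{0,1\}$. Put $P_r\equiv1-\epsilon$, $P_o(0)=1$ and $P_o(1)=0$. Let
$$N_p(s)\sim\mathrm{Bin}(S,\epsilon\,\ell(s/S)),\qquad\ell(z)=\max\{1/\kappa,\ \eta+(1-\eta)z\}.$$
For $0<\eta\le1/\kappa$, the profile $\ell(s/S)$ has strength $\kappa$, and $\ell(z)\ge z$. We use two choices of $\eta$, each with a constant $g$ such that
$$z\,(1-z/\ell(z))\le g\qquad\text{on }[0,1].\tag{6}$$

- For Theorem 1, take $\eta=g=1/(4\kappa)$. Where $\ell=1/\kappa$, the left side of (6) is $z(1-\kappa z)\le g$. Elsewhere it is at most $\ell(z)-z\le\eta$.
- For Theorem 2, take $\eta=1/\kappa$, so that $\ell$ is linear, and $g=(1+\sqrt\kappa)^{-2}$. The reciprocal of the left side of (6) is $1/z+\kappa/(1-z)\ge(1+\sqrt\kappa)^2$.

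Write $z=s/S$ and $\Delta=(R+N_o-s)/S$. The mean of $\Delta$ is $-\epsilon z$ at order price 1, and $\epsilon(\ell(z)-z)$ at order price 0. Its variance is at most $1/S=\epsilon^4$. Hence $\mathbb E[\Delta^2]\le2\epsilon^2$.

*One price.* Let $H(z)=\int_0^z(1-g/u)_+\,du$ and $h(s)=(S/\epsilon)H(s/S)$. The function $H$ is nondecreasing, and $H'$ is $(1/g)$-Lipschitz. Since $X'/S\le z+\Delta$, we get
$$\mathbb E[h(X')]-h(s)\le S\big(H'(z)\,\mathbb E[\Delta]/\epsilon+\epsilon/g\big).$$
At price 1, the revenue is at most $Sz$, and $z-zH'(z)\le g$. At price 0, we need $H'(z)(\ell(z)-z)\le g$. This is trivial for $z\le g$, and is equivalent to (6) for $z>g$. By (F2),
$$\limsup_{\delta\to1}(1-\delta)v\le S(g+\epsilon/g).$$

*Two prices.* Post $(a,b)=(1,0)$ in every slot. State 0 is reachable from every state, so the stationary distribution is unique. The idle fraction $D=1-s/S$ evolves as $D'=(D-\Delta)_+$. Since $\mathbb E[\Delta]\ge\epsilon\eta D$,
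$$\mathbb E[D'\mid D]\le(1-\epsilon\eta)D+\epsilon^2.$$
Thus $\mathbb E[D]\le\epsilon/\eta$ in stationarity. The stationary revenue is at least $S(1-\epsilon)(1-\epsilon/\eta)$. By (F3), the resulting lower bound on the ratio tends to $1/g$ as $S\to\infty$. ∎

### E. Proof of Theorem 3

Let $a\le b$. Inequality (2) with $m=y$ and $\pi=1$ gives $v(y)\ge\mathbb E[aR+\delta v(R+O)]$. Inequality (3) gives $\kappa(1-\delta)v(0)\ge b\,\mathbb E[O]$. Hence (F1) applies to $v+\kappa v(0)$ with $c=1$, and
$$V^{\rm lo}\le v+\kappa v(0)\le(1+\kappa)v.$$

For the lower bound, put $\zeta=S^{-1/3}$ and $\ell(s)=\lambda(s)/\lambda(S)$. By hypothesis, $\ell(s)\ge(1+s)/(1+S)$. For small $\epsilon>0$, let $N_p(s)$ be Bernoulli with mean $\epsilon\ell(s)$. Let $\mathcal A=\{a_0,1\}$ with $a_0=\epsilon/(\kappa S)$, and put
$$P_o\equiv1,\qquad P_r(1)=0,\qquad P_r(a_0)=1-\frac{\epsilon(1-\zeta)}{1+S}.$$

*One price.* Take $h(s)=\epsilon\mathbf 1\{s\ge1\}$. At price $a_0$, the revenue is at most $\epsilon/\kappa$, and $h$ increases by at most $\epsilon^2$ in expectation. At price 1, the revenue is $\epsilon\ell(s)$ and $\mathbb E[h(X')]\le\epsilon^2$. This revenue equals $\epsilon/\kappa$ if $s=0$, and is at most $h(s)$ otherwise. So (F2) holds with $g=\epsilon/\kappa+\epsilon^2$.

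*Two prices.* Post $(a_0,1)$ in every slot. The transition matrix is irreducible and equals $I+\epsilon\Lambda+O(\epsilon^2)$. Here $\Lambda$ generates the birth–death chain on $\mathcal S$ with birth rates $\ell(s)$ and death rates $(1-\zeta)s/(1+S)$. As $\epsilon\to0$, the stationary distribution converges to the stationary distribution $\mu$ of $\Lambda$.

Detailed balance gives $\mu(s)\le(1-\zeta)\mu(s+1)$. Hence, for $Y\sim\mu$,
$$\mathbb E[S-Y]\le\sum_{k\ge0}k(1-\zeta)^k\le\zeta^{-2}=\zeta S.$$
In stationarity, the mean number of admitted orders equals the mean number of departures. The stationary revenue, divided by $\epsilon$, therefore converges to
$$\Big(\frac1\kappa+\frac{(1-\zeta)S}{1+S}\Big)\frac{\mathbb E[Y]}{S}\ge\Big(\frac1\kappa+1\Big)(1-\zeta)^3.$$
Apply (F3) and let $\epsilon\to0$. For the last claim, use $\lambda(s)=1+(\kappa-1)s/S$ and let $S\to\infty$. ∎

### F. Proof of Lemma 3

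Fix $\epsilon\in(0,1/3)$ and $S\ge2$. Let $\mathcal Y=(Y_t,R_t,O_t)_{t\ge0}$ be the states and outcomes of the two-price policy, and let $a_t$ be its renewal price.

*Step 1: Marked holders.* We will choose indicators $\xi_t\in\{0,1\}$ that depend only on the slots before $t$ and on independent random numbers. Slot $t$ is *harvested* if $\xi_t=1$. Put $M_0=Y_0=s$. Draw $J_t$ and $B_t$ as in Lemma 1, with $m=M_t$ and $\pi_t=\lambda(M_t)/\lambda(Y_t)$. Put
$$M_{t+1}=J_t+(1-\xi_t)B_t.$$
Define
$$D_t=1-\frac{M_t}{Y_t},\qquad G_t=\ln\frac{1+Y_t}{1+M_t},\qquad w_t=\frac{O_t}{1+Y_{t+1}},$$
where $D_t=0$ if $Y_t=0$. Use (1) in harvested slots and (2) in the others. Summing over slots gives
$$v(s)\ge\sum_{t\ge0}\delta^t\,\mathbb E[a_tR_t\,\xi_t(1-D_t)].$$
It therefore suffices to achieve $\mathbb E[\xi_t(1-D_t)\mid\mathcal Y]\ge1/K$ for every $t$. From now on we condition on $\mathcal Y$.

*Step 2: One slot.* Condition also on $M_t=m$ and on $\xi_t$. We drop the time index and write $y=Y_t$. By Vandermonde's identity,
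$$\mathbb E\Big[\frac{1+R}{1+J}\Big]=\frac{1+R}{(1+m)\binom yR}\sum_{j\ge0}\binom{m+1}{j+1}\binom{y-m}{R-j}\le\frac{1+y}{1+m}.$$
Jensen's inequality then gives $\mathbb E\ln\frac{1+R}{1+J}\le G$. Since $1-w=(1+R)/(1+R+O)$, a harvested slot satisfies
$$\mathbb E[G']\le G+\ln\frac1{1-w}.\tag{7}$$

For the other slots, let $k\ge1$ and $\mu=O\pi$. The Cauchy–Schwarz inequality and $\mathbb E[B^2]\le\mu+\mu^2$ give
$$\mathbb E\Big[\frac B{k+B}\Big]\ge\frac{\mu}{k+1+\mu}\ge\frac{\mu}{2k+\mu}.$$
Equivalently, $\mathbb E[1/(k+B)]\le1/(k+\mu/2)$. Hence $\mathbb E\ln(k+B)\ge\ln(k+\mu/2)$. Taking $k=1+J$, we obtain
$$\mathbb E[G'\mid J]\le-\ln\Big((1-w)\frac{1+J}{1+R}+\frac{w\pi}2\Big).\tag{8}$$
By (4), $\pi\ge e^{-\theta G}$. By convexity of $-\ln$, an unharvested slot therefore satisfies
$$\mathbb E[G']\le(1-w)G+w(\theta G+\ln2).\tag{9}$$

Finally, put $\tilde w=O/(R+O)\ge w$, with $\tilde w=0$ if $R+O=0$. In both kinds of slot,
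$$\mathbb E[D']\le(1-\tilde w)D+\tilde w(1-\pi+\xi).\tag{10}$$

*Step 3: The harvesting rule.* Define the constants
$$c=\frac2{1-\theta},\quad G^*=\frac{c+1}\epsilon,\quad\chi=\frac{1-e^{-\theta G^*}}{1-e^{-G^*}}<1,\quad\theta_\epsilon=1-(1-\epsilon)(1-\theta),$$
$$n_1=\Big\lceil\frac{\ln\ln(1+S)}{\ln(1/\theta_\epsilon)}\Big\rceil,\quad n_2=\Big\lceil\frac4{\epsilon^2(1-\chi)}\Big\rceil,\quad n=n_1+n_2,\quad q=\frac1{(1+\epsilon)n}.$$
Call slot $u$ *big* if $w_u>1-\epsilon$, and *small* otherwise. Let $k_t$ be the smaller of $n$ and the number of big slots before $t$. Slot $t$ is *ready* if none of the last $k_t$ big slots before it was harvested. Harvest only in ready slots, and then with probability $q/(1-qk_t)$, using a fresh random number. This probability is at most
$$\sigma\triangleq\frac1{\epsilon n}\le\frac{\epsilon(1-\chi)}4.$$

At most one of the last $k_t$ big slots is harvested, because a second one would not have been ready. Suppose that each slot before $t$ is harvested with probability $q$. Then slot $t$ is ready with probability $1-qk_t$, so it too is harvested with probability $q$. By induction,
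$$\mathbb P[\xi_t=1\mid\mathcal Y]=q\qquad\text{for all }t.\tag{11}$$

Now fix $t$. Condition further on the values of $\xi_u$ in all big slots $u<t$, and suppose that they make $t$ ready. These values determine which slots up to $t$ are ready. The remaining indicators up to $t$ are therefore independent, each equals 1 with probability at most $\sigma$, and each is independent of the current $M_u$. Let $\gamma_u$ and $d_u$ be the conditional means of $G_u$ and $D_u$.

Let $t_0$ be the slot after the last harvested big slot before $t$. Then $[t_0,t)$ contains at least $n$ big slots, none of them harvested. If no big slot before $t$ was harvested, put $t_0=0$ and note that $\gamma_0=d_0=0$.

*Step 4: Recovery of $G$.* In a small slot, $\ln(1/(1-w_u))\le w_u/\epsilon$. Combining (7), (9) and $\sigma\le\epsilon/4$ gives
$$\gamma_{u+1}\le\gamma_u-w_u\big((1-\theta)\gamma_u/2-1\big)=\gamma_u-\tfrac12w_u(1-\theta)(\gamma_u-c).$$
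In an unharvested big slot, (9) gives
$$\gamma_{u+1}\le\gamma_u-w_u(1-\theta)(\gamma_u-c).$$
Hence $(\gamma_u-c)_+$ does not increase between $t_0$ and $t$, and each big slot multiplies it by at most $\theta_\epsilon$. It starts at no more than $\ln(1+S)$. After $n_1$ big slots we have $\gamma_u\le c+1$, and this persists until $t$. If $t_0=0$, it holds throughout.

*Step 5: Recovery of $D$.* Put $Z=e^{-G}$, so that $Z\ge1-D$ and $\pi\ge Z^\theta$. If $G\le G^*$, convexity of $z\mapsto1-z^\theta$ gives $1-\pi\le\chi(1-Z)\le\chi D$. In any case $1-\pi\le D\le1$. Therefore
$$1-\pi\le\chi D+(1-\chi)\mathbf 1\{G>G^*\}.$$
Once $\gamma_u\le c+1$, Markov's inequality gives $\mathbb P[G_u>G^*]\le\epsilon$. Then (10) and $\sigma\le\epsilon(1-\chi)$ yield
$$d_{u+1}\le d_u-\tilde w_u(1-\chi)(d_u-2\epsilon).$$
Hence $(d_u-2\epsilon)_+$ does not increase, and each big slot multiplies it by at most $1-(1-\chi)/2$. After $n_2$ further big slots it is at most $\epsilon$. If $t_0=0$, it is zero throughout. In both cases $d_t\le3\epsilon$.

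Together with (11), this gives $\mathbb E[\xi_t(1-D_t)\mid\mathcal Y]\ge q(1-3\epsilon)$. So we may take
$$K=\frac{(1+\epsilon)(n_1+n_2)}{1-3\epsilon}.$$
The constant $n_2$ does not depend on $S$, and $\theta_\epsilon\to\theta$ as $\epsilon\to0$. Letting $S\to\infty$ and then $\epsilon\to0$ proves the first claim.

*Step 6: The logarithmic profile.* This profile satisfies (4) with $\theta=4/5$. Indeed, $1+\ln2<2^{4/5}$, and for $s\ge1$ the derivative of $\ln\lambda$ with respect to $\ln(1+s)$ is $1/\lambda(s)<4/5$. It also satisfies $\pi\ge1/(1+G)$.

Take $\epsilon=1/4$, and note that $c=10$. In an unharvested big slot, (8) and Jensen's inequality give
$$\gamma_{u+1}\le\ln\big(4(1+\gamma_u)\big).$$
By Step 4, $\max\{\gamma_u,c\}$ never increases between $t_0$ and $t$. Iterating the displayed map brings $\ln(1+S)$ below $c+1$ in $O(\log^*S)$ steps. We may therefore take $n_1=O(\log^*S)$, and the rest of the proof is unchanged. ∎

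### G. Proof of Theorem 4

*Upper bounds.* By (3), the discounted order revenue of any policy is at most $\kappa v(0)$. If $b\le a$ in every slot, it is at most $v(s)$, by (2) with $m=y$ and $\pi=1$. Lemma 3 therefore gives
$$\Gamma^{\rm in}\le K+1,\qquad\Gamma^{\rm lo}\le\Gamma\le K+\kappa.$$
For both profiles, $K=o(\kappa)$ and $\lambda(s)/(1+s)$ is nonincreasing. Theorem 3 then shows that $\Gamma^{\rm lo}\sim\Gamma\sim\kappa$.

*Lower bound on $\Gamma^{\rm in}$ for the power law.* Put $z_s=(1+s)/(1+S)$. Let $\mathcal A=\{0,1\}$, $P_o(0)=1$, $P_o(1)=0$, $P_r\equiv\rho>0$ and $N_p(s)\sim\mathrm{Bin}(S,z_s^\theta)$. Under the prices $(1,0)$ the state is absorbed at $S$, where the revenue per slot is $\rho S$.

Let $k=1/(1-\theta)$. For real $s\in[0,S]$, define
$$L=\log_{1/\theta}\big(1+(1-\theta)\ln(1+S)\big),\qquad\phi(s)=\frac1{1+L}\log_{1/\theta}\frac{k+\ln(1+S)}{k+\ln(1/z_s)}.$$
Since $k\ge1$, the function $\phi$ is increasing and concave. It has $\phi(0)=0$ and $\phi(S)=L/(1+L)$. We check (F2) for $h=\rho S\phi$. In any slot, the probability that some holder renews is at most $\rho S$.

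At price 1, the revenue is $\rho s$ and $\mathbb E[\phi(X')]\le\rho S$. Concavity gives $s/S-\phi(s)\le1/(1+L)$.

At price 0, Jensen's inequality gives $\mathbb E[\phi(X')]\le\rho S+\phi(s')$, where $s'=Sz_s^\theta$. Since $z_{s'}\le2z_s^\theta$ and $k(1-\theta)\ge\ln2$,
$$k+\ln(1/z_{s'})\ge\theta\,\big(k+\ln(1/z_s)\big).$$
Hence $\phi(s')\le\phi(s)+1/(1+L)$.

So (F2) holds with $g=\rho S\,(1/(1+L)+\rho S)$. Applying (F3) and letting $\rho\to0$ gives $\Gamma^{\rm in}\ge1+L$. Finally, $L\sim\ln\ln S/\ln(1/\theta)$. ∎

### H. Proof of Theorem 5

*A deterministic system.* Let $\nu(p)=\mathbb E[\min\{S,P_o(p)\circ N_p(0)\}]$, which is nonincreasing in $p$. Define
$$T_p(m)=mP_r(p)+\big(1-mP_r(p)/S\big)\nu(p).$$
This is an affine nondecreasing map of $[0,S]$ into itself. We have
$$\min\{S,R+N_o\}\ge R+(1-R/S)\min\{S,N_o\}.$$
By Assumption 1, the states $X_t$ under a calendar $(p_t)$ therefore satisfy $\mathbb E[X_{t+1}]\ge T_{p_t}(\mathbb E[X_t])$.

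Let $u(m)$ be the supremum over calendars of $\sum_t\delta^tp_tm_{t+1}$, where $m_0=m$ and $m_{t+1}=T_{p_t}(m_t)$. Then $u(s)\le v^{\rm cal}(s)$. As a supremum of affine nondecreasing functions, $u$ is convex and nondecreasing. For all prices $p$ and $b$,
$$u(m)\ge pT_p(m)+\delta u(T_p(m)),\qquad u(m)\ge b\nu(b)+\delta u(m).\tag{12}$$
The second inequality holds because the constant calendar $b$ earns at least $b\nu(b)$ in each slot.

*Averaging a personal scheme.* Fix a personal scheme and a slot $t$. Let $y_t$ be its expected state and $r_t$ its expected revenue in that slot. Let $\hat a$ be a random price such that $y_t\,\mathbb P[\hat a=p]$ is the expected number of holders who are quoted $p$. Let $\hat b$ be independent of $\hat a$ and distributed as the order price.

For any $N$, we have $\mathbb E[\min\{S,(1/\kappa)\circ N\}]\ge\mathbb E[\min\{S,N\}]/\kappa$. By Definition 1, the price $b$ thus admits at most $\kappa\nu(b)$ orders in expectation, in every state. Hence
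$$y_{t+1}\le\mathbb E[y_tP_r(\hat a)+\kappa\nu(\hat b)],\qquad r_t\le\mathbb E[y_t\hat aP_r(\hat a)+\kappa\hat b\nu(\hat b)].\tag{13}$$

*Following the averages.* Put $x=1/(2\kappa+1)$, so that $1-x=2\kappa x$. Let $m=xy_t\le xS$. Given $(\hat a,\hat b)$, apply (12) in one of two ways, each with probability $1/2$.

- Use the first inequality with $p=\min\{\hat a,\hat b\}$. The next value satisfies $m'\ge mP_r(\hat a)+(1-x)\nu(\hat b)$.
- Use the first inequality with $p=\hat a$ if $\hat b\le\hat a$, and the second with $b=\hat b$ otherwise. In both cases the next value satisfies $m'\ge mP_r(\hat a)$.

By (13), $\mathbb E[m']\ge xy_{t+1}$. The average immediate reward is at least
$$\tfrac x2\,y_t\hat aP_r(\hat a)+\kappa x\,\hat b\nu(\hat b)\quad\text{if }\hat b\le\hat a,$$
$$\tfrac x2\,y_t\hat aP_r(\hat a)+\tfrac12\,\hat b\nu(\hat b)\quad\text{if }\hat b>\hat a.$$
Since $\kappa x\le1/2$, (13) shows that its expectation is at least $xr_t/2$. Convexity and monotonicity of $u$ now give
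$$u(xy_t)\ge\tfrac x2\,r_t+\delta u(xy_{t+1}).$$
Summing over $t$ yields
$$v^{\rm cal}(s)\ge u(s)\ge u(xs)\ge\frac1{4\kappa+2}\sum_{t\ge0}\delta^tr_t.$$
The personal scheme was arbitrary, which proves the theorem. ∎
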